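\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newcommand{\C}{\mathcal C}
\newcommand{\good}{\mathrm{good}}
\newcommand{\bad}{\mathrm{bad}}

\begin{document}
\title{Two OR Nodes or One NOT Node Make Observability of Conjunctive Boolean Networks PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The state of a large network must usually be inferred from a few measured nodes. For conjunctive Boolean networks, Weiss and Margaliot showed that observability can be tested, and a smallest sensor set found, in polynomial time. They also showed that $n$ output samples determine the state of an observable $n$-node network.

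We determine what remains of these results when one or two OR nodes, or one NOT node, are allowed. With one two-input OR node, both decision problems are coNP-complete, and the worst-case number of samples is $\Theta(n^2)$. With two such nodes, one three-input OR node, or one NOT node, both problems are PSPACE-complete, and the worst-case number of samples is $2^{\Theta(n)}$. The lower bounds need only six sensors in the case of two OR nodes, and four in the case of one NOT node.
\end{abstract}

\section{Introduction}\label{sec:intro}
Monitoring a gene network or an epidemic raises three questions. Do the available sensors determine the state? How few sensors would do so? For how long must they be read? For some model classes all three have simple answers. Since a real system seldom fits a class exactly, it is important to know whether these answers survive when a few nodes break the rules of the class.

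A \emph{Boolean network} (BN) with $n$ state-variables (SVs), or nodes, is a system
\[
X_i(t+1)=f_i(X_1(t),\dots,X_n(t)),\qquad i=1,\dots,n,
\]
with $X_i(t)\in\{0,1\}$. Its outputs are the values of a set of nodes called \emph{sensors}. The BN is \emph{observable on $[0,N]$} if the outputs at times $0,\dots,N$ always determine the initial state. It is \emph{observable} if this holds for some $N$, and the least such $N$ is its \emph{horizon}.

\begin{problem}[Observability]\label{p:obs}
Given a BN and a sensor set, decide whether the BN is observable.
\end{problem}
\begin{problem}[Minimal observability]\label{p:min}
Given a BN and an integer $m$, decide whether some set of at most $m$ sensors makes the BN observable.
\end{problem}

Call a node \emph{conjunctive} if its update function is the AND of a nonempty set of SVs. In a \emph{conjunctive Boolean network} (CBN) all nodes are conjunctive. Weiss and Margaliot~\cite{WM} proved that a CBN is observable iff its nodes can be partitioned into shift registers that end in sensors. This solves both problems in $O(n^2)$ time and bounds the horizon by $n-1$. They proposed extending these results to wider classes. In~\cite{WM2} they showed that their condition remains sufficient, though not necessary, for general networks.

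\begin{example}
Consider the BN
\begin{align*}
X_1(t+1)&=X_1(t), & X_3(t+1)&=X_1(t)\wedge X_2(t),\\
X_2(t+1)&=X_2(t), & X_4(t+1)&=X_1(t)\vee X_2(t).
\end{align*}
The algorithm of~\cite{WM,WM2} selects all four nodes. Yet $X_2,X_3,X_4$ suffice, because $X_1(0)$ equals $X_3(1)$ if $X_2(0)=1$, and equals $X_4(1)$ otherwise.
\end{example}

For unrestricted update functions, Laschov, Margaliot and Even~\cite{LME} proved that testing observability is NP-hard. This is the strongest published hardness result for Problem~\ref{p:obs} that we know of. Zhang and Zhang~\cite{ZZ} conjectured PSPACE-hardness for networks with inputs. Sun, Ching and Akutsu~\cite{SCA} bounded the number of sensors in AND-OR, XOR and nested canalyzing networks. Goles, Montealegre and R\'{\i}os-Wilson~\cite{GMR} showed that predicting a given trajectory of a CBN becomes PSPACE-complete when the nodes have firing memory. These results leave open whether the theory of~\cite{WM} extends to CBNs with a bounded number of exceptional nodes.

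Let $\C_\kappa$ be the class of BNs in which at most $\kappa$ nodes compute the OR of two distinct SVs, and all other nodes are conjunctive. Let $\C_\neg$ be the class in which one node computes the negation of an SV, and all other nodes are conjunctive. A network is given by its list of update functions. The contributions of this paper are the last three rows of the following table. The last column is the largest horizon of an observable network with at most $n$ nodes.

\begin{center}
\begin{tabular}{lll}
\hline
Exceptional nodes & Problems~\ref{p:obs} and~\ref{p:min} & Horizon\\
\hline
none~\cite{WM} & polynomial time & $n-1$\\
one two-input OR & coNP-complete & $\Theta(n^2)$\\
two two-input ORs, or one three-input OR & PSPACE-complete & $2^{\Theta(n)}$\\
one NOT & PSPACE-complete & $2^{\Theta(n)}$\\
\hline
\end{tabular}
\end{center}

For arbitrary BNs given by circuits, both problems are in PSPACE and the horizon is less than $2^n$. Thus one NOT node already produces the full difficulty of the general case.

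Our PSPACE-hardness proofs pass an entire circuit through one node, by assigning well-separated time slots to its gates. This idea has precedents. Fink~\cite{Fink} embedded NOR circuits in translation-invariant lattice games, with extra moves that silence the unused positions (see also~\cite{LW}). Je\.z and Okhotin~\cite{JO} interleaved several monotone recurrences into one. Periods and evaluation of related recurrences are studied in~\cite{MP,PV}. These constructions may choose the initial data. Observability concerns \emph{all} initial states, so the additional task here is to make every improperly encoded state reveal itself, without using more exceptional nodes.

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:main} treats $\C_1$, $\C_2$ and $\C_\neg$. Section~\ref{sec:ext} treats a three-input OR node and approximate solutions, and Section~\ref{sec:dis} concludes. One estimate is proved in the Appendix.

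\section{Preliminaries}\label{sec:pre}
Complementing every SV exchanges AND with OR, preserves NOT, and does not affect observability. \textbf{All networks below are written in the complemented variables.} Thus an \emph{ordinary} node computes the OR of its in-neighbors, and the exceptional nodes of $\C_\kappa$ are AND nodes. In the epidemic interpretation of~\cite{WM}, these are agents who need two infected contacts to become infected.

Intervals consist of integers. The value of node $v$ at time $t$ is $v(t)$, and $v$ is \emph{active} if $v(t)=1$. A prime denotes a second trajectory. We write $v\leftarrow u\vee w$ for $v(t+1)=u(t)\vee w(t)$. The \emph{dependency graph} has an arc $u\to v$ when $u$ appears in the update function of $v$.

Following~\cite{WM}, we say that $u$ \emph{points to} $v$, written $u\mapsto v$, if $u$ is the only in-neighbor of $v$. Here we allow $u=v$. A \emph{chain} is a simple path of such arcs, possibly a single node. A \emph{terminal class} is a strongly connected component of the relation $\mapsto$ that points to no node outside itself. It is either a \emph{tip}, that is, a node that points to nothing, or a cycle, which we call a \emph{ring}. Every node has a chain to a terminal class, and no arc enters a ring from outside.

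A node is \emph{visible} if it has a chain to a sensor, and \emph{hidden} otherwise. A hidden node points only to hidden nodes. The next two facts restate arguments of~\cite{WM,WM2}.

\begin{fact}\label{f:vis}
If two trajectories have equal outputs on $[0,N+n-1]$, then all visible nodes agree on $[0,N]$. In particular, one sensor in each terminal class yields observability.
\end{fact}
Indeed, a chain transmits a value unchanged or negated. The algorithm of~\cite{WM,WM2} selects exactly one sensor in each terminal class. We denote the number of terminal classes by $\mu$.

\begin{fact}\label{f:term}
In an observable network of $\C_\kappa$, every hidden terminal class contains an in-neighbor of an AND node.
\end{fact}
{\sl Proof of Fact~\ref{f:term}.}
The all-ones state is fixed. Put a single zero in a hidden terminal class that feeds no AND node. The zero disappears if the class is a tip, and circulates in the class if it is a ring. It never reaches a sensor.~\IEEEQED

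\section{Main Results}\label{sec:main}
All our hard instances have the following form.

\begin{definition}
A \emph{ring network} is a network whose terminal classes are one ring of ordinary nodes $h=h_0\mapsto h_1\mapsto\dots\mapsto h_{T-1}\mapsto h_0$ and some tips, where every out-neighbor of a tip is an exceptional AND node. Unless stated otherwise, its sensors are its tips.
\end{definition}

\begin{fact}\label{f:ring}
Consider a ring network with $m$ tips.
\begin{enumerate}
\item[(a)] Some set of at most $m$ sensors yields observability iff the set of tips does.
\item[(b)] If the network is not observable, then for any integer $\varphi$ there are two periodic trajectories, indexed by $t\in\mathbb Z$, that agree outside the ring and satisfy $h(t)=0$, $h'(t)=1$ for all $t\equiv\varphi\pmod T$.
\end{enumerate}
\end{fact}
{\sl Proof of Fact~\ref{f:ring}.}
The zero state and the state with a single one at a tip have the same successor. Hence every tip must be a sensor, which gives~(a). All nodes outside the ring are visible. So two distinct trajectories with equal outputs agree outside the ring, and differ on the ring forever. The pair is eventually periodic. Extend its periodic part to $\mathbb Z$, shift time, and exchange the two trajectories if necessary.~\IEEEQED

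Each construction also contains a \emph{delay line} $z=z_0\mapsto z_1\mapsto\dots\mapsto z_D$ of ordinary nodes. Thus $z_j(t)=z(t-j)$ and $h_j(t)=h(t-j)$, where values at negative times describe the initial contents.

\subsection{One OR Node}
\begin{theorem}\label{t:one}
\begin{enumerate}
\item[(a)] Every observable $n$-node network in $\C_1$ has horizon at most $14n^2$. For every odd $n\ge5$, some such network has horizon at least $(n-3)(n-1)/4$.
\item[(b)] Problems~\ref{p:obs} and~\ref{p:min} are coNP-complete for $\C_1$.
\end{enumerate}
\end{theorem}

The lower bound in~(a) is given by the next example.

\begin{example}\label{e:quad}
Take rings $h_0,\dots,h_{p-1}$ and $w_0,\dots,w_p$, and two more nodes
\[
z\leftarrow h_0\wedge w_0,\qquad y\leftarrow h_0\vee w_0\vee\dots\vee w_p .
\]
The sensors are $w_0,z,y$, and $n=2p+3$. If the second ring is zero, then $y$ displays the first ring. Otherwise $z$ eventually displays every bit of the first ring, since $\gcd(p,p+1)=1$. So the network is observable.

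Now let $w_0$ be active exactly at times $-1$ modulo $p+1$. Compare the case where $h_0$ is never active with the case where it is active exactly at times $-1$ modulo $p$. The outputs first differ at time $p(p+1)$.
\end{example}

The upper bound requires two auxiliary results. In both, the network belongs to $\C_1$ and its exceptional node is $z\leftarrow a\wedge b$.

\begin{proposition}\label{pr:join}
Let the network be observable, $c\in\{a,b\}$, and $1\le p\le n$. Suppose that two trajectories have equal outputs on $[t_0,t_0+2n^2]$, and that $c$ and $c'$ are $p$-periodic on $[t_0,\infty)$. Then $c=c'$ on $[t_0,\infty)$.
\end{proposition}
{\sl Proof of Prop.~\ref{pr:join}.}
Assume that $c=a$ and $t_0=0$. Regard $a(t)$ as a given coefficient in $z(t+1)=a(t)\wedge b(t)$. The state then satisfies $x(t+1)=M(t)x(t)$ over the Boolean semiring, with $p$-periodic matrices $M(t)$. Put
\[
M:=M(p-1)\cdots M(0),\qquad s_i:=\bigvee_{j\ge i}M^jx(0).
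\]
Since $s_{i+1}=Ms_i\le s_i$, we have $s_{n+1}=s_n$. In a digraph with $n$ vertices, whatever is reachable is reachable within $n-1$ steps, so $s_n=\bigvee_{j=n}^{2n-1}M^jx(0)$.

Define $\xi(t):=\bigvee_{j=n}^{2n-1}x(t+jp)$. Then $\xi(t+1)=M(t)\xi(t)$, and the $a$-coordinate of $\xi(t)$ is $a(t)$. Hence $\xi$ is a trajectory of the network. It is $p$-periodic, as $\xi(p)=Ms_n=\xi(0)$. Define $\xi'$ from $x'$ in the same way. The outputs of $\xi$ and $\xi'$ agree on $[0,p-1]$, and therefore always. Observability gives $\xi=\xi'$, so $a=a'$.~\IEEEQED

\begin{proposition}\label{pr:settle}
Let $1\le p\le n$. If a trajectory satisfies $a(t+p)=a(t)\vee b(t)$ for all $t\ge0$, then $a(t+p)=a(t)$ for all $t>10n^2$.
\end{proposition}
The proof is in the Appendix.

{\sl Proof of Thm.~\ref{t:one}(a).}
If there is no exceptional node, then Facts~\ref{f:vis} and~\ref{f:term} apply. Otherwise, suppose that the network is observable, and that two trajectories with distinct initial states have equal outputs on $[0,14n^2]$. Let $N:=13n^2$. Visible nodes agree on $[0,N]$. The states differ at every $t\le N$, since otherwise the outputs would agree forever.

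We first locate the differences. A hidden ring contains $a$ or $b$ by Fact~\ref{f:term}, so by Prop.~\ref{pr:join} it has the same contents in both trajectories. Hence a node that differs at a time $t\le N$ has a chain to a hidden tip, and this tip is $a$ or $b$. These two nodes are not both hidden tips. If they were, the states with a single zero at $a$ and with a single zero at $b$ would have the same output and the same successor. We may thus assume that $a$ is the only hidden tip, and that
\begin{equation}\label{eq:diff}
\text{for every $t\in[0,N]$, the sequences $a$ and $a'$ differ somewhere in $[t,t+n)$.}
\end{equation}

Follow the arcs $\mapsto$ backwards from $a$. If we entered a cycle, then $a$ and $a'$ would have a common period at most $n$ from time $n$ on, contradicting Prop.~\ref{pr:join} and~\eqref{eq:diff}. So we stop at a node $u$ of in-degree at least two. Let $\Gamma$ be the chain from $u$ to $a$, and let $p$ be its number of nodes. Then $a(t+p)=u(t+1)$. By~\eqref{eq:diff}, all nodes of $\Gamma$ are hidden. Every other hidden node lies on a ring. Consequently, only nodes of $\Gamma$ can differ on $[0,N]$, and no node of $\Gamma$ points outside $\Gamma$.

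It now suffices to show that $a$ and $a'$ have a common period at most $n$ on $[11n^2,\infty)$, as Prop.~\ref{pr:join} then contradicts~\eqref{eq:diff}. There are three cases.

\noindent{\sl Case 1: $b\notin\Gamma$.}
The states with zero sets $\{b\}$ and $\{a,b\}$ have the same output, so their successors differ. They agree at $z$, and $a$ is a tip, so there is an ordinary node $v\leftarrow a\vee b$. Take $t<n$ with $a(t)\ne a'(t)$. Since $b(t)=b'(t)$, one of $z,v$ differs at time $t+1$. That node belongs to $\Gamma$ and has in-degree two, so it is $u$. If $u=z$, then a single zero placed on $\Gamma$ circulates in $\Gamma$ forever and is never seen, contradicting observability. Thus $u=v$, and Prop.~\ref{pr:settle} applies to both trajectories.

\noindent{\sl Case 2: $b\in\Gamma$ and $u\ne z$.}
A node that differs at time $t>0$ has an in-neighbor that differs at time $t-1$. Tracing back from time $n$ yields a cycle of the dependency graph inside $\Gamma$, of some length $q\le n$. It contains $u$ and consists of ordinary nodes. Hence, in every trajectory, $u(t+q)\ge u(t)$, and so
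\begin{equation}\label{eq:mono}
a(t+q)\ge a(t),\qquad b(t+q)\ge b(t)\qquad\text{for } t\ge n .
\end{equation}
Call a pair $(w,t)$ with $t\ge n$ \emph{fresh} if $t$ is the first time in $[n,\infty)$, within its residue class modulo $q$, at which $w$ is active.

If $(w,t)$ is fresh and $t>n$, then some in-neighbor of $w$ is fresh at time $t-1$. For an ordinary node, any active in-neighbor will do. For $w=z$, if neither $a$ nor $b$ were fresh, then by~\eqref{eq:mono} both would be active at time $t-1-q\ge n$, so $(z,t)$ would not be fresh. There are at most $nq$ fresh pairs, so none has $t\ge n+nq$. By~\eqref{eq:mono}, $a$ is $q$-periodic from time $n+nq$ on.

\noindent{\sl Case 3: $b\in\Gamma$ and $u=z$.}
Now $a(t+p)\le a(t)$. All in-neighbors of nodes of $\Gamma$ lie in $\Gamma$, and a node of $\Gamma$ becomes zero iff one of its in-neighbors is zero. Counting fresh pairs on $\Gamma$, with zeros in place of ones and with $q=p$, shows that $a$ is $p$-periodic from time $n+np$ on.

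Together with Example~\ref{e:quad}, this proves~(a).~\IEEEQED

{\sl Proof of Thm.~\ref{t:one}(b).}
By~(a), a network is not observable iff two distinct states have equal outputs on $[0,14n^2]$. So Problem~\ref{p:obs} is in coNP.

In Problem~\ref{p:min} the answer is yes if $m\ge\mu$. Otherwise, by Fact~\ref{f:term}, a successful sensor set consists of one node in each terminal class that avoids $a$ and $b$, and at most one further node. Moving a sensor along a ring does not affect observability. This leaves at most $n+1$ candidate sets, and a negative answer is certified by one pair of states for each. So Problem~\ref{p:min} is in coNP.

For hardness, take a CNF formula with variables $x_1,\dots,x_r$ and nonempty clauses. Let $T=D:=7r$ and $B:=[2r+1,3r]\cup\{6r,7r\}$. Take a ring and a delay line, and set
\[
b\leftarrow\bigvee_{s\in B}z_{s-2},\qquad z\leftarrow b\wedge h_{T-1},\qquad
y_C\leftarrow h_0\vee\bigvee_{x_i\in C}z_{r+i}\vee\bigvee_{\neg x_i\in C}h_{2r+i},
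\]
with one node $y_C$ for each clause $C$. This is a ring network whose tips are $z_D$, $b$ and the nodes $y_C$. It satisfies
\begin{equation}\label{eq:sat}
z(t)=h(t)\wedge\bigvee_{s\in B}z(t-s).
\end{equation}
By Fact~\ref{f:ring}(a), it suffices to show that the network is not observable iff the formula is satisfiable.

Let $I$ be the set of indices of the true variables in a satisfying assignment. Define the following sets of residues modulo $T$:
\[
Z:=\{-r-i:i\in I\},\qquad H:=Z\cup\{-2r-i:i\in[1,r]\setminus I\}\cup[2r+1,3r].
\]
The set $Z+B$ consists of $Z$, the residues $-2r-i$ with $i\in I$, and some residues in $[1,2r-1]$. So it meets both $H$ and $H\cup\{0\}$ exactly in $Z$. Hence there are two trajectories in which $z$ is the indicator of $Z$, while $h$ and $h'$ are the indicators of $H$ and $H\cup\{0\}$. The in-neighbors of $y_C$ can differ only at times $t\equiv0$ and $t\equiv2r+i$. At the former, a true literal of $C$ supplies an in-neighbor that is active in both trajectories. At the latter, $h_0$ does. Thus all outputs agree.

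Conversely, take two trajectories as in Fact~\ref{f:ring}(b) with $\varphi=0$. For $t\equiv0$ we have $z(t)=0$ and $h'(t)=1$, so the disjunction in~\eqref{eq:sat} is zero. Thus $z$ vanishes on every residue $-2r-i$. Declare $x_i$ true iff $z(-r-i)=1$. If $x_i$ is true then $h(-2r-i)=0$. Indeed, otherwise~\eqref{eq:sat} with $s=6r$ gives $z(5r-i)=1$, although $5r-i\equiv-2r-i$.

For every clause $C$ we have $y_C(1)=y'_C(1)=1$ and $h(0)=0$. So $C$ contains a literal $x_i$ with $z(-r-i)=1$, or a literal $\neg x_i$ with $h(-2r-i)=1$. In both cases this literal is true.~\IEEEQED

\subsection{Two OR Nodes or One NOT Node}
\begin{theorem}\label{t:two}
For each of the classes $\C_2$ and $\C_\neg$, Problems~\ref{p:obs} and~\ref{p:min} are PSPACE-complete, and the largest horizon of an observable network with at most $n$ nodes is $2^{\Theta(n)}$. For $\C_2$, the lower bounds hold with six sensors and six nodes of in-degree greater than one. For $\C_\neg$, they hold with four sensors and four such nodes.
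\end{theorem}

The networks will run a computation in full view of the sensors. A bit stored in the ring stays concealed as long as this computation is properly encoded and raises no alarm. We first describe the computation.

\begin{definition}
A \emph{NOR system} with $r$ gates and delay bound $\Delta\ge1$ is a recurrence
\[
u_i(k)=\neg\bigvee_{(j,d)\in E_i}u_j(k-d),\qquad i\in[1,r].
\]
Each $E_i$ contains one or two \emph{wires} $(j,d)$, where $j\ne i$, $d\in[0,\Delta]$, and $j<i$ if $d=0$. Gate $r$ is the \emph{alarm}. A \emph{quiet run} of length $K\in\{1,2,\dots,\infty\}$ consists of values $u_i(k)$, $-\Delta\le k<K$, that satisfy the recurrence for $k\ge0$ and have $u_r(k)=0$ throughout.
\end{definition}

\begin{proposition}\label{pr:nor}
\begin{enumerate}
\item[(a)] Deciding whether a NOR system with $\Delta=1$ has an infinite quiet run is PSPACE-hard.
\item[(b)] There is a constant $r$ such that, for every odd $\Delta$, some NOR system with $r$ gates and delay bound $\Delta$ has a quiet run of length $2^\Delta$, but no infinite one.
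\end{enumerate}
\end{proposition}
{\sl Proof of Prop.~\ref{pr:nor}.}
A circuit that computes a vector $w(k)$ and an alarm bit from $w(k-1)$ and $w(k-\Delta)$ can be converted to a NOR system of proportional size. Inserting double negations ensures that no gate reads itself. It thus suffices to describe such circuits.

For~(a), take a deterministic polynomial-space machine with absorbing halting configurations, and an input. Let $w$ hold an $s$-bit configuration and an $s$-bit counter. Each step advances both, unless the counter is maximal. In that case both are reset to their initial values, and the alarm is raised unless the configuration was accepting. Every solution is eventually reset, and then follows the true computation for $2^s-1$ steps. So some solution avoids the alarm forever iff the machine accepts.

For~(b), let $w=(\pi,\beta,o)$. Set $\pi(k)=\pi(k-\Delta)$, and let $\chi(k)=1$ iff $\pi(k)=\pi(k-1)$. Set
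\[
c(k)=\chi(k)\vee o(k-1),\qquad \beta(k)=\beta(k-\Delta)\oplus c(k),\qquad o(k)=\beta(k-\Delta)\wedge c(k).
\]
The alarm is $\chi(k)\wedge o(k-1)$. The sequence $\chi$ is $\Delta$-periodic. It is not identically zero, since a sequence of odd period cannot alternate. The bits $\beta$ from one occurrence of $\chi=1$ until just before the next form a binary number, least significant bit first. This number is incremented every $\Delta$ steps, and its overflow raises the alarm. So every solution raises the alarm.

If $\pi(k)$ is the parity of $k\bmod\Delta$, and $\beta,o$ are initially zero, then there is a single $\Delta$-bit number. The first alarm then occurs at $k=\Delta2^\Delta$.~\IEEEQED

We next place all the gates on one time axis. For a system with $\rho$ gates, put
\[
\sigma_i:=i+4\rho^2i^2+16\rho^4i^3,\qquad T:=4\sigma_\rho .
\]
The residue of $\sigma_i+\sigma_j+\sigma_l$ modulo $T$ determines this sum. Its expansion in base $4\rho^2$ gives the first three power sums of $i,j,l$, and hence the multiset $\{i,j,l\}$. It follows that sums of two terms also determine their terms.

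Call $kT+\sigma_i$ the \emph{slot} of gate $i$ in \emph{frame} $k$. All other times are \emph{idle}. For a family $E=(E_i)$ of sets of wires, let
\[
S(E):=\{dT+\sigma_i-\sigma_j: i\in[1,\rho],\ (j,d)\in E_i\}\subseteq[2,(\Delta+1)T).
\]

\begin{fact}\label{f:slots}
\begin{enumerate}
\item[(a)] Let $z$ be a binary sequence, and let $u_i(k):=z(kT+\sigma_i)$. Then
\[
\bigvee_{s\in S(E)}z(kT+\sigma_i-s)\ \ge\bigvee_{(j,d)\in E_i}u_j(k-d),
\]
with equality if $z$ vanishes at idle times.
\item[(b)] If $t$ is idle and $t\equiv\sigma_l+\sigma_i-\sigma_j\pmod T$, then $t$ determines $j$ and the multiset $\{l,i\}$.
\end{enumerate}
\end{fact}
{\sl Proof of Fact~\ref{f:slots}.}
In~(a), the wires of gate $i$ contribute exactly the right-hand side. Suppose that $s$ comes from a wire $(j,d)$ of gate $i'$, and that $kT+\sigma_i-s$ is a slot of gate $l$. Then $\{i,j\}=\{i',l\}$, and $j\ne i'$ forces $i'=i$.

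In~(b), a second representation gives $\{l,i,j'\}=\{l',i',j\}$. Since $t$ is idle, $j\notin\{l,i\}$. So $j=j'$ and $\{l,i\}=\{l',i'\}$.~\IEEEQED

\begin{proposition}\label{pr:sim}
Given a NOR system, one can construct in time polynomial in $r$ and $\Delta$ a ring network in $\C_\neg$ with four tips, and a ring network in $\C_2$ with six tips. Each has $O(r^7\Delta)$ nodes and the following properties.
\begin{enumerate}
\item[(i)] If the network is not observable, then the system has an infinite quiet run.
\item[(ii)] If the system has a quiet run of length $K\le\infty$, then two distinct initial states give equal outputs at all times $t<K$.
\end{enumerate}
\end{proposition}
{\sl Proof of Prop.~\ref{pr:sim}.}
Both networks have a ring of length $T$ and a delay line with $D:=(\Delta+1)T$. Note that at time $(k+1)T$, the node $z_{T-x}$ holds $z(kT+x)$.

\noindent{\sl The network in $\C_\neg$.}
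Add three \emph{anchor} gates, so that $\rho=r+3$. Two have no wires, and so have value one. The third has the single wire $(r,0)$. A run is thus quiet iff all anchors are always one. Let
\[
A:=S(E)\cup\{s\in[T,2T): s\not\equiv\sigma_i-\sigma_j\!\!\pmod T\ \text{ for all } i,j\},
\]
and set
\[
a\leftarrow\bigvee_{s\in A}z_{s-2},\qquad z\leftarrow\neg a,\qquad y_c\leftarrow h_0\vee z_{T-\sigma_c}\quad\text{for each anchor } c.
\]
The tips are $z_D$ and the three nodes $y_c$. The delay line obeys
\begin{equation}\label{eq:not}
z(t)=\neg\bigvee_{s\in A}z(t-s).
\end{equation}

Suppose that $z$ equals one in all anchor slots, and let $t$ be idle. The residue $t-\sigma_c$ cannot have the form $\sigma_i-\sigma_j$ for all three anchors $c$, because by Fact~\ref{f:slots}(b) one pair would then contain all three. So some $s\in A$ makes $t-s$ an anchor slot, and the right-hand side of~\eqref{eq:not} is zero.

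The shifts in $A\setminus S(E)$ never lead from a slot to a slot. So if $z$ vanishes at idle times, then by Fact~\ref{f:slots}(a), equation~\eqref{eq:not} at a slot is exactly the rule of the corresponding gate.

To prove~(i), apply Fact~\ref{f:ring}(b) with $\varphi=0$. Since $y_c=y'_c$, all anchor slots hold a one. Hence $z$ vanishes at idle times, and its slots form an infinite quiet run.

To prove~(ii), write the run in the slots of frames $-\Delta\le k<K$. Put ones in the anchor slots of all frames, and zeros elsewhere. This sequence satisfies~\eqref{eq:not} for $0\le t<KT$. The network generates it from $z_j(0)=z(-j)$ and $a(0)=\bigvee_{s\in A}z(1-s)$. Compare a zero ring with a ring in which $h'$ is active exactly at the multiples of $T$, all other initial values being equal. Whenever $h(t)\ne h'(t)$ and $t<KT$, each $y_c$ also reads an active anchor. So the outputs agree before time $KT$.

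\noindent{\sl The network in $\C_2$.}
We remove negations by the standard dual-rail encoding:
\[
u_i^+(k)=\bigwedge_{(j,d)\in E_i}u_j^-(k-d),\qquad u_i^-(k)=\bigvee_{(j,d)\in E_i}u_j^+(k-d).
\]
Append $O(r)$ two-input AND and OR gates, with zero delays, that compute
\[
\good:=u_r^-\wedge\bigwedge_i(u_i^+\vee u_i^-),\qquad \bad:=\bigvee_i(u_i^+\wedge u_i^-).
\]
Runs with $\good=1$ and $\bad=0$ throughout correspond to quiet runs, via $u_i^+=u_i$ and $u_i^-=\neg u_i$.

Write each gate as the AND of two disjunctions, which may be equal. Replace it by a \emph{left} and a \emph{right} copy with the same rule. In this rule the first disjunction reads only left copies, and the second reads only right copies. This gives $\rho=O(r)$ gates and two families of wires, $E^1$ and $E^2$. Let $\sigma_\good,\sigma_\bad$ refer to the left copies. Let $F$ consist of $\sigma_\bad$ and the idle times in $[0,T)$. Set
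\begin{align*}
a&\leftarrow\bigvee_{s\in S(E^1)}z_{s-2}, & b&\leftarrow\bigvee_{s\in S(E^2)}z_{s-2}, & z&\leftarrow a\wedge b,\\
e&\leftarrow\bigvee_{x\in F}z_{T-x}, & y_1&\leftarrow h_1\wedge e, & y_2&\leftarrow h_0\vee z_{T-\sigma_\good}.
\end{align*}
The tips are $z_D,a,b,e,y_1,y_2$. The delay line obeys
\begin{equation}\label{eq:and}
z(t)=\bigvee_{s\in S(E^1)}z(t-s)\ \wedge\bigvee_{s\in S(E^2)}z(t-s).
\end{equation}

Suppose that $z$ vanishes at idle times. By Fact~\ref{f:slots}(a), equation~\eqref{eq:and} at a slot is the rule of the corresponding gate. At an idle time $t$ its right-hand side is zero. Indeed, otherwise $t\equiv\sigma_l+\sigma_i-\sigma_j$ would hold both with a left copy $j$ and with a right copy $j$, contradicting Fact~\ref{f:slots}(b).

The ring affects only the nodes
\[
y_1(t+2)=h(t)\wedge e(t+1),\qquad y_2(t+1)=h(t)\vee z(t-T+\sigma_\good).
\]
So a change in $h((k+1)T)$ goes unnoticed iff frame $k$ has $\good=1$, $\bad=0$, and zeros at all its idle times.

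For~(i), Fact~\ref{f:ring}(b) with $\varphi=0$ gives a trajectory in which every frame has these properties. The two copies of each gate then agree, and the slots form an infinite quiet run. For~(ii), write the dual-rail run in the slots of both copies, and zeros elsewhere. Initialize the delay line, $a$ and $b$ as before, and compare the same two ring contents.~\IEEEQED

{\sl Proof of Thm.~\ref{t:two}.}
The partition of the $2^n$ states by their outputs on $[0,N]$ is refined as $N$ grows. Once a step leaves it unchanged, it never changes again~\cite{Moore}. Hence the horizon is less than $2^n$. Enumerating sensor sets and pairs of states then puts both problems in PSPACE.

By Prop.~\ref{pr:sim}, each constructed network is observable iff the NOR system has no infinite quiet run. Since PSPACE is closed under complement, Prop.~\ref{pr:nor}(a) gives hardness of Problem~\ref{p:obs}. Fact~\ref{f:ring}(a) gives hardness of Problem~\ref{p:min}, with $m=4$ for $\C_\neg$ and $m=6$ for $\C_2$.

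Applied to Prop.~\ref{pr:nor}(b), the constructions give observable networks with $O(\Delta)$ nodes and horizon at least $2^\Delta$, for every odd $\Delta$. Finally, the nodes of in-degree greater than one are $a$ and the three nodes $y_c$ in the first network, and $a,b,z,e,y_1,y_2$ in the second.~\IEEEQED

\section{Extensions}\label{sec:ext}
\subsection{One OR Node With Three Inputs}
Thm.~\ref{t:one} depends on the exceptional node having only two inputs.

\begin{theorem}\label{t:three}
Consider the BNs in which, in the original variables, one node is a three-input OR and all other nodes are conjunctive. For this class, Problems~\ref{p:obs} and~\ref{p:min} are PSPACE-complete, and the largest horizon is $2^{\Theta(n)}$.
\end{theorem}
{\sl Proof of Thm.~\ref{t:three}.}
In the network constructed for $\C_2$, delete $e,y_1,y_2$ and set $z\leftarrow a\wedge b\wedge h_{T-1}$. This multiplies the right-hand side of~\eqref{eq:and} by $h(t)$. Put $h^*:=h_{T-\sigma_\bad}$, and add \emph{check nodes} with the following update functions:
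\begin{itemize}
\item $h^*\vee h_j$, for every other ring node $h_j$;
\item $h^*\vee z_{T-\sigma_\alpha}\vee z_{T-\sigma_\beta}$, for every $i$, every copy $\alpha$ of $u_i^+$ and every copy $\beta$ of $u_i^-$;
\item $h^*\vee z_{T-\sigma_\beta}$, for both copies $\beta$ of $u_r^-$.
\end{itemize}
This is a ring network with $O(r^7\Delta)$ nodes. It suffices to verify properties (i) and~(ii) of Prop.~\ref{pr:sim}.

For~(ii), let $h'$ always be one, and let $h$ vanish exactly at times $t\equiv\sigma_\bad$. The encoded run is zero at these times, so both rings generate it. The node $h^*$ differs only at multiples of $T$, when every check node has another active in-neighbor. At all other times $h^*$ is active in both trajectories. So the outputs agree.

For~(i), apply Fact~\ref{f:ring}(b) with $\varphi=\sigma_\bad$. Checks of the first kind show that $h(t)=1$ for $t\not\equiv\sigma_\bad$. Hence~\eqref{eq:and} holds at all times (use $h'$ when $t\equiv\sigma_\bad$). Also, $z$ vanishes at times $t\equiv\sigma_\bad$.

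Assign to each dual-rail or appended gate the minimum of the values of its two copies. By the inequality in Fact~\ref{f:slots}(a), each assigned value is at least the result of applying the gate's rule to the assigned values. Since $\bad=0$, we get $u_i^+\wedge u_i^-=0$. The remaining checks give $u_i^+\vee u_i^-=1$ and $u_r^-=1$. Thus $u_i^-=\neg u_i^+$, and the inequalities for $u_i^+$ and $u_i^-$ together give the NOR rule for $u_i^+$. This is an infinite quiet run.~\IEEEQED

\subsection{Approximate Solutions}
Facts~\ref{f:vis} and~\ref{f:term} show that, with few OR nodes, the difficulty concerns only the last few sensors.

\begin{corollary}
For a network in $\C_\kappa$, the minimal number of sensors lies in $[\mu-2\kappa,\mu]$. Deciding whether it is less than $\mu$ is coNP-complete for $\kappa=1$, and PSPACE-complete for every $\kappa\ge2$.
\end{corollary}
Indeed, a ring network has $\mu-1$ tips, so this is the question posed by our reductions.

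\section{Discussion}\label{sec:dis}
The linear horizon of~\cite{WM} does not survive a single OR node or NOT node. Unless P${}={}$NP, neither does the existence of an exact polynomial-time algorithm. With one two-input OR node, a concealed difference can last only if an input of that node becomes periodic with a short period, and this keeps the horizon quadratic. With two, one node can compute while the other tests the result. The sensor selection of~\cite{WM} itself is more robust: in $\C_\kappa$ it uses at most $2\kappa$ extra sensors and always has horizon less than $n$. In our examples, removing one of its sensors preserves observability but makes the horizon exponential.

Several questions remain. We did not try to optimize the constant in the exponent of the horizon, which is very small. The constructions use conjunctive nodes of unbounded in-degree. The reduction in Thm.~\ref{t:one} uses one sensor per clause, and we do not know whether Problem~\ref{p:obs} is tractable for $\C_1$ when the number of sensors is bounded.

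\section*{Appendix: Proof of Proposition~\ref{pr:settle}}
Call a time $t$ \emph{blocked} if $b(t)=1$ and $a(t)=0$. These are exactly the times with $a(t+p)\ne a(t)$. If $b(t)=1$ and $t$ is not blocked, then $z(t+1)=1$. Also, if $b(t)=1$, then none of $t+p,t+2p,\dots$ is blocked. In particular, there are at most $p$ blocked times.

Suppose that some $\theta>10n^2$ is blocked. We obtain a contradiction by finding a \emph{witness}, that is, a time $t\le10n^2$ with $t\equiv\theta\pmod p$ and $b(t)=1$.

Let $G'$ be the dependency graph without the arc $a\to z$. Tracing back from $b(\theta)=1$ gives a walk $w_0,\dots,w_\theta=b$ in $G'$, with each $w_i$ active at time $i$.

\begin{claim}\label{c:pump}
Suppose that a node $w$ is active at all times $s+jq$, $j\ge0$, where $s\le2n$ and $1\le q\le n$. If $G'$ has a walk from $w$ to $b$ of length congruent to $\theta-s$ modulo $p$, then there is a witness.
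\end{claim}
{\sl Proof of Claim~\ref{c:pump}.}
Let $\gamma:=\gcd(p,q)$. Take a shortest walk from $w$ to $b$ of length congruent to $\theta-s$ modulo $\gamma$. No node occurs at two positions that are congruent modulo $\gamma$. So the length is less than $n\gamma$, and $b$ occurs at most $\gamma$ times.

Push the progression of active times along this walk. An arc into an ordinary node shifts it by one. Before using the arc $b\to z$, discard the first $p/\gamma$ terms. Each remaining term is congruent modulo $p$ to an earlier one, so it is not blocked. At the end of the walk, all terms are congruent to $\theta$ modulo $\gamma$, so one of the first $p/\gamma$ is congruent to $\theta$ modulo $p$. Each occurrence of $b$ costs at most $pq/\gamma$ time steps. The time found is therefore at most $s+n\gamma+pq\le4n^2$.~\IEEEQED

If $z$ is not among $w_0,\dots,w_n$, then these nodes contain a cycle of ordinary nodes. Activity circulates on this cycle forever, and Claim~\ref{c:pump} applies. So assume that $w_s=z$ for some $s\le n$. Let $Q$ be the strongly connected component of $z$ in $G'$. It contains $w_s,\dots,w_\theta$.

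\noindent{\sl Case 1: some cycle of $Q$ avoids $z$.}
A shortest path from $z$ to this cycle activates one of its nodes $w$ at a time $s'\le2n$, and periodically afterwards. Extend the path to a closed walk at $z$. Starting from $w$, finish this closed walk, repeat it $p-1$ more times, and then follow $w_s,\dots,w_\theta$. The length is congruent to $\theta-s'$ modulo $p$, so Claim~\ref{c:pump} applies.

\noindent{\sl Case 2: every cycle of $Q$ contains $z$.}
Then every cycle of $Q$ contains the arc $b\to z$. Let $L$ be the set of lengths of these cycles, and put
\[
g:=\gcd L,\qquad \ell:=\max L\le n,\qquad \lambda:=\ell/g,\qquad P:=\operatorname{lcm}(p,g).
\]
The first visit of $w_s,\dots,w_\theta$ to $b$ occurs at a time $t_1\le2n$. Between consecutive visits, the walk traverses a cycle that starts with $b\to z$.

Let $W$ be the smallest set that contains $t_1$, and contains $t+L$ whenever $t\in W$ is not blocked. Then $b$ is active on $W$, and $W\subseteq t_1+g\mathbb Z$. Moreover, $W$ contains all the above visits, including $\theta$. So $W$ meets every block of $\ell$ consecutive times in $[t_1,\theta]$.

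We first find a block in which $W$ is as dense as possible. Let $\nu(t):=|W\cap[t,t+\ell)|\le\lambda$. Since $\ell\in L$, the value $\nu(t+\ell)$ is at least $\nu(t)$ minus the number of blocked times in $[t,t+\ell)$. If there are none and $0<\nu(t)<\lambda$, then $\nu(t+\ell)>\nu(t)$. Indeed, the residues of $W\cap[t,t+\ell)$ modulo $\ell$ then form a nonempty proper subset of a coset of the subgroup generated by $L$. Adding some element of $L$ produces a new residue, which must appear in the next block.

Consider the $2p+\lambda$ consecutive blocks that start at $t_1+P$. At most $p$ of them contain blocked times, and these lose at most $p$ in total. If none had $\nu=\lambda$, the others would gain at least $p+\lambda$, and $\nu$ would exceed $\lambda$. Hence there is a time $t_2\ge t_1+P$ with
\[
\nu(t_2)=\lambda,\qquad t_2+\ell\le t_1+P+(2p+\lambda)\ell\le2n+4n^2 .
\]

Next we show, by induction on $t\ge t_2$, that $t-P\in W$ implies $t\in W$. For $t<t_2+\ell$ this follows from $\nu(t_2)=\lambda$. For larger $t$ we have $t-P>t_1$, so $t-P=t'+\ell'$ with $t'\in W$ and $\ell'\in L$. By induction, $t'+P=t-\ell'\in W$. This time is not blocked, since $b(t')=1$. So $t\in W$. It follows that
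\begin{equation}\label{eq:lap}
t\in W,\ t\ge t_2\quad\Longrightarrow\quad t+P+L\subseteq W,
\end{equation}
because $t+P$ belongs to $W$ and is not blocked.

Finally, every multiple of $g$ in $[\lambda\ell,\lambda\ell+\ell)$ is a sum of at most $2\lambda$ elements of $L$. Indeed, at most $\lambda-1$ elements give the right residue modulo $\ell$, and at most $\lambda$ copies of $\ell$ complete the sum.

Choose $t_3\in[t_2,t_2+P)$ such that $\tau:=t_3+\lambda\ell+\ell-1$ is congruent to $\theta$ modulo $P$. Choose $t\in W\cap[t_3,t_3+\ell)$. Then $\tau-t$ is a multiple of $g$ in $[\lambda\ell,\lambda\ell+\ell)$. By~\eqref{eq:lap}, $\tau+jP\in W$ for some $j\le2\lambda$. Since $\lambda P\le\ell p\le n^2$,
\[
\tau+jP\le(t_2+\ell)+P+\lambda\ell+2\lambda P\le2n+8n^2\le10n^2 .
\]
So $\tau+jP$ is a witness.~\IEEEQED

\end{document}
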